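# Approximability of Minimax Regret Multifacility Ordered Median Problems on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of $p$ facilities on a tree with $n$ nodes when the ordered median objective is unknown and the maximum absolute regret is to be minimized. Suppose first that the $\lambda$-weights may be any nondecreasing sequence in a given nonnegative interval; this covers the family of all $k$-centrum objectives. We approximate the minimax regret within a factor $O(\log p\log n)$ in quasi-polynomial time, and within $O(p^{\varepsilon}\log n)$ in polynomial time for every fixed $\varepsilon>0$. The first bound is nearly optimal. Unless NP has quasi-polynomial time algorithms, the factor $(\log n)^{2-\varepsilon}$ cannot be achieved in quasi-polynomial time, even for the $k$-centrum family on caterpillars. If each $\lambda$-weight has its own interval, the problem is $\Sigma_2^p$-complete, even on a path with unit node weights.

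## 1 Introduction

The regret of a decision is the difference between its cost and the least cost that could have been achieved had the data been known. Minimizing the largest possible regret is a standard way to decide under uncertainty [11]. In location theory the uncertain data are usually demands or lengths, and the criterion is given; see, e.g., [2,3].

Puerto, Rodríguez-Chía and Tamir [17] made the criterion itself uncertain. Their planner knows only that the objective will be some ordered median function [15] from a given family. For instance, she may know that the $k$ largest weighted distances will be added up, but not the value of $k$. They gave strongly polynomial algorithms for locating a single facility under several such families.

We ask what not knowing the objective costs, computationally, when there are several facilities. On general networks the $p$-center and $p$-median problems are already NP-hard [10], so we consider trees. There the $p$-facility $k$-centrum problem is polynomial for every $k$ [20]. So is the ordered median problem with weights $(a,\dots,a,b,\dots,b)$, $0\le a\le b$ [9]. Any difficulty for these families is therefore due to the uncertainty alone.

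The approximation of many such objectives at once has been studied in [6,8,12]. Those guarantees lose a constant factor in the objective values. They do not bound the regret by a multiple of the minimax regret, which may be tiny compared with the objective values, or zero. We know of no published approximation guarantee or inapproximability bound for the multifacility regret problem on trees.

Our main result is that its approximability in quasi-polynomial time is $(\log n)^{2}$, up to an arbitrarily small change in the exponent and under a standard complexity assumption. Table 1 gives the details. There $\Lambda_{a,b}$ is the family of all nondecreasing weight sequences in $[a,b]$, $0\le a\le b$, and $I$ is the input length.

**Table 1.** Results for $p$ facilities

| Family | Network | Result |
|---|---|---|
| $\Lambda_{a,b}$ | tree | factor $O(\log p\log n)$ in time $I^{O(\log p)}$ |
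| $\Lambda_{a,b}$ | tree | factor $O(\nu p^{1/\nu}\log n)$ in time $I^{O(\nu)}$, for each integer $\nu\ge1$ |
| $\Lambda_{a,b}$ | tree | in polynomial time, a lottery whose expected regret under each objective is at most the minimax regret |
| $k$-centrum | caterpillar, 0/1 node weights | no constant factor in polynomial time, unless P = NP |
| $k$-centrum | caterpillar, 0/1 node weights | no factor $(\log n)^{2-\varepsilon}$ in quasi-polynomial time, unless NP has quasi-polynomial algorithms |
| individual intervals | path, unit node weights | $\Sigma_2^p$-complete |

Both sides of the main result come from relating an unknown objective to unknown costs. In one direction, the maximum regret is exactly the maximum of $n$ *nonnegative* functions that are separable over the demand points (Lemma 1). In the other, a single caterpillar with fixed demands can simulate an arbitrary list of linear cost scenarios on a chain of monotone constraints (Lemma 7).

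We combine these two reductions with techniques developed for robust shortest paths. The rounding in Section 4.2 follows Li, Xu and Zhang [13] and Bamas, Li and Rohwedder [4]. The gap amplification in Section 5.2 follows Carlson, Makarychev and Mosenzon [5]. We prove the versions that we need. We leave open whether a polylogarithmic factor is possible in polynomial time, and whether the inapproximability bounds hold on paths.

Section 2 fixes the notation, and Section 3 reformulates the regret. Section 4 contains the algorithms and Section 5 the lower bound. Section 6 treats individual intervals.

## 2 Notation

Let $T$ be a tree with nodes $v_1,\dots,v_n$, positive edge lengths and nonnegative node weights $w_i$. All data are rational. We write $A(T)$ for the set of points on the edges of $T$, and $d$ for the distance. An integer $p$, $2\le p\le n$, is part of the input. A *placement* is a nonempty set $X\subseteq A(T)$ of at most $p$ points, called facilities.

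Put $z_i(X)=w_id(v_i,X)$, and let $z_{(1)}(X)\le\dots\le z_{(n)}(X)$ be these numbers in sorted order. For $\lambda\in\mathbb R^n$ define
$$f_\lambda(X)=\sum_{i=1}^n\lambda_iz_{(i)}(X),\qquad f^*_\lambda=\min_X f_\lambda(X).$$
Given a compact set $\Lambda$ of $\lambda$-weights, let
$$R(X)=\max_{\lambda\in\Lambda}\big(f_\lambda(X)-f_\lambda^*\big),\qquad R^*=\min_XR(X).$$
An algorithm achieves the *factor* $\alpha$ if it returns a placement with $R(X)\le\alpha R^*$. Quasi-polynomial time means time $2^{(\log I)^{O(1)}}$.

We consider two families from [17]:
$$\Lambda_{a,b}=\{\lambda: a\le\lambda_1\le\dots\le\lambda_n\le b\},\qquad 0\le a\le b,$$
$$\Lambda_\le=\{\lambda: 0\le\lambda_1\le\dots\le\lambda_n,\ \ a_i\le\lambda_i\le b_i\text{ for all } i\}.$$
Let $S_k(X)$ be the sum of the $k$ largest numbers $z_i(X)$, with $S_0=0$. The extreme points of $\Lambda_{a,b}$ correspond to the objectives
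$$F_k(X)=aS_n(X)+(b-a)S_k(X),\qquad k=0,\dots,n.$$
Let $\zeta_k=\min_XF_k(X)$. Since $f_\lambda(X)-f^*_\lambda$ is convex in $\lambda$, for $\Lambda=\Lambda_{a,b}$ we have
$$R(X)=\max_{0\le k\le n}\big(F_k(X)-\zeta_k\big).\tag{1}$$
In particular, $\Lambda_{0,1}$ gives the same regret as the family of all $k$-centrum objectives.

## 3 The Minimax Regret Multifacility Problem

In Sections 3 and 4 we take $\Lambda=\Lambda_{a,b}$. For a threshold $t\ge0$ put
$$g_t(z)=az+\max\{0,(b-a)z-t\},\qquad c_t(X)=\sum_{i=1}^n g_t(z_i(X)).$$
The function $g_t$ is nondecreasing, and $c_t$ involves no sorting. We use the well-known identities (see [16])
$$c_t(X)=\max_{0\le j\le n}\big(F_j(X)-jt\big),\qquad F_k(X)=\min_{t\ge0}\big(kt+c_t(X)\big).\tag{2}$$

The best threshold in the second identity depends on $X$. For the regret, however, $n$ thresholds fixed in advance serve all placements. Each sequence $F_0(X),\dots,F_n(X)$ is concave and nondecreasing, and hence so is $\zeta_0,\dots,\zeta_n$. For $k=1,\dots,n$ define
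$$t_k=\zeta_k-\zeta_{k-1}\ge 0,\qquad Z_k=\zeta_k-kt_k,\qquad \rho_k(X)=c_{t_k}(X)-Z_k .$$

**Lemma 1.** *For every placement $X$, every $1\le k\le n$ and $j\in\{k-1,k\}$,*
$$0\le F_j(X)-\zeta_j\le\rho_k(X)\le R(X).$$
*Consequently $R(X)=\max_k\rho_k(X)$.*

*Proof.* By concavity, $\zeta_j-jt_k\le Z_k$ for all $j$, with equality for $j\in\{k-1,k\}$. For these two indices (2) gives
$$c_{t_k}(X)\ge F_j(X)-jt_k=F_j(X)-\zeta_j+Z_k.$$
For every $j$ we have $F_j(X)-jt_k\le R(X)+\zeta_j-jt_k\le R(X)+Z_k$. Hence $c_{t_k}(X)\le R(X)+Z_k$ by (2). The last claim follows from (1). ∎

The nonnegativity of $\rho_k$ is what makes a multiplicative guarantee possible. We use it first to discretize the tree.

Let $\Theta$ be a finite set of thresholds. The set $Q(\Theta)$ of *sites* consists of the nodes and of all points $x$ with $(b-a)w_id(v_i,x)=t$ for some $t\in\Theta$ and some $i$ with $(b-a)w_i>0$. There are $O(n^2|\Theta|)$ sites. Between consecutive sites of an edge, each function $g_t(w_id(v_i,x))$, $t\in\Theta$, is affine in $x$.

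**Lemma 2.** *Let $X$ be a placement.*

*(i) There is a random placement $\tilde X\subseteq Q(\Theta)$ with $\mathbb E\,c_t(\tilde X)\le c_t(X)$ for all $t\in\Theta$.*

*(ii) If $\Theta=\{t_1,\dots,t_n\}$, there is a placement $X'\subseteq Q(\Theta)$ with $R(X')\le2R(X)$.*

*Proof.* Each facility lies between two consecutive sites. Parametrize this segment by $[0,1]$, starting from the site nearer to the facility. Then $X$ corresponds to a vector $\xi$ with entries in $[0,1/2]$.

Assign each node to a nearest facility of $X$, and keep this assignment while the facilities move in their segments. The resulting cost $\tilde c_t$ is affine on the unit cube. It equals $c_t(X)$ at $\xi$, and everywhere it is at least the value of $c_t$ at the corresponding placement.

For (i), round each $\xi_j$ to $0$ or $1$ with mean $\xi_j$. For (ii), let $X'$ correspond to the origin. By Lemma 1 the affine function $\tilde\rho_k=\tilde c_{t_k}-Z_k$ is nonnegative on the cube. Hence
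$$\rho_k(X')\le\tilde\rho_k(0)\le\tilde\rho_k(0)+\tilde\rho_k(2\xi)=2\rho_k(X).\qquad∎$$

## 4 Approximation Algorithms

### 4.1 A Dynamic Program of Logarithmic Height

Fix $\Theta$ and let $Q=Q(\Theta)$. By adding nodes of weight zero and edges of length zero, transform $T$ into a tree $T'$ with $O(n)$ nodes and maximum degree three. We label the nodes of $T'$ by the sites that serve them. An edge is *cut* if its ends have different labels. A *boundary edge* of a subtree is an edge with exactly one end in it.

A *state* $(W,\beta,q)$ consists of:

- a subtree $W$ of $T'$ with at most four boundary edges;
- labels $\beta$ for the nodes of $W$ that are incident to boundary edges;
- a bound $q\in\{0,\dots,p-1\}$ on the number of cut edges inside $W$.

The root state is $(T',\emptyset,p-1)$. Two kinds of *rules* apply to a state.

- A *terminal rule* chooses a site $x$ that agrees with all labels in $\beta$, and gives this label to all of $W$. Its $t$-cost is $\sum_{v_i\in W}g_t(w_id(v_i,x))$.
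- A *splitting rule* chooses an edge of $W$, labels for its ends that agree with $\beta$, and integers $q_1,q_2\ge0$. We require $q_1+q_2\le q$, with strict inequality if the edge is cut. The two components, with their labels and the bounds $q_1,q_2$, must be states. They are the *children* of the rule. The cost is zero.

The number of states and rules is polynomial in $n$ and $|Q|$. A *derivation* is a binary tree of rules that starts at the root state and ends in terminal rules. Its cost is the sum of the costs of its rules. Its *height* is the largest number of rules on a path from the root to a leaf. Put
$$H=2\lceil\log_{3/2}p\rceil+1 .$$

**Lemma 3.** *Every derivation defines a placement $X\subseteq Q$ such that $c_t(X)$ is at most the $t$-cost of the derivation, for all $t\in\Theta$. Conversely, for every placement $X\subseteq Q$ there is a derivation of height at most $H$ whose $t$-cost is $c_t(X)$ for all $t\in\Theta$.*

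*Proof.* A derivation labels $T'$ with at most $p-1$ cut edges, so it uses at most $p$ sites. These form $X$, and the inequality follows from the monotonicity of $g_t$.

Conversely, label each node by its nearest facility in $X$, breaking ties by a fixed order. If a node has label $x$, so has every node on its path to $x$. Hence the label classes are connected, and at most $p-1$ edges are cut.

Suppose that $W$ has at most three boundary edges and contains $q\ge1$ cut edges. Some edge of $W$ leaves at most $2q/3$ cut edges on each side. Otherwise, orient each edge towards the side with more than $2q/3$ cut edges and take a sink. Each of its at most three branches, including the edge at the sink, contains fewer than $q/3$ cut edges, which is impossible.

Split $W$ at such an edge. If a part has four boundary edges, split it again at an edge that separates two of them from the other two. This edge exists because all degrees are at most three. All parts now have at most three boundary edges. After $\lceil\log_{3/2}p\rceil$ such rounds no part contains a cut edge, and terminal rules apply. ∎

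Discard the states that cannot be completed to terminal rules, and the rules that produce them. The least $t$-cost $V_t(s)$ of completing a state $s$ is computed bottom-up. By Lemmas 2(i) and 3, $V_t(\mathrm{root})=\min_Xc_t(X)$ for $t\in\Theta$.

The next lemma is known [9,20]. We include a short proof.

**Lemma 4.** *The numbers $\zeta_0,\dots,\zeta_n$, and hence $R(X)$ for any given $X$, can be computed in polynomial time.*

*Proof.* By (2), $\zeta_k=\min_{t\ge0}(kt+\min_Xc_t(X))$, so it suffices to list polynomially many candidates for $t$. Fix the edge of each facility and the assignment of nodes to facilities as in an optimal solution. The objective becomes piecewise linear in $(x_1,\dots,x_p,t)$. It has a minimizer determined by $p+1$ independent equations. Each equation has the form $t=0$, or $(b-a)w_id(v_i,x_j)=t$, or says that $x_j$ is an end of its edge. So either $t=0$, or two independent equations involve only $t$ and the same $x_j$. These two equations determine $t$, which leaves $O(n^3)$ candidates. ∎

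From now on $\Theta=\{t_1,\dots,t_n\}$. For a rule $e$ at a state $s$ define the reduced cost
$$r_k(e)=(t_k\text{-cost of }e)+\sum_{s'\text{ child of }e}V_{t_k}(s')-V_{t_k}(s)\ \ge0 .$$
Let $r_k(\mathcal D)$ be the sum of the reduced costs in a derivation $\mathcal D$. It telescopes to the $t_k$-cost of $\mathcal D$ minus $V_{t_k}(\mathrm{root})$. Put $\gamma_k=V_{t_k}(\mathrm{root})-Z_k=\min_X\rho_k(X)$. By Lemma 1, $0\le\gamma_k\le R^*$. The placement $X$ defined by $\mathcal D$ satisfies
$$\rho_k(X)\le\gamma_k+r_k(\mathcal D).\tag{3}$$
For the derivation that Lemma 3 associates with a given $X\subseteq Q$, the two sides of (3) are equal.

Let $r^*$ be the minimum of $\max_kr_k(\mathcal D)$ over the derivations of height at most $H$. By Lemma 2(ii),
$$r^*\le2R^*.\tag{4}$$

### 4.2 Rounding

The following lemma is an instance of the method of [4,13].

**Lemma 5.** *Let $1\le m\le H$ and $D=\lceil H/m\rceil$. A derivation with $\max_kr_k(\mathcal D)\le 2^{m+4}D\ln(2n)\,r^*$ can be found deterministically in time $I^{O(D)}$.*

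*Proof.* By dynamic programming, find the least $B_0$ such that some derivation of height at most $H$ uses only rules with $\max_kr_k(e)\le B_0$. Then $B_0\le r^*\le2^HB_0$, and if $B_0=0$ we are done. Otherwise we try $B=B_0,2B_0,\dots,2^HB_0$ and keep the best result. So assume $r^*\le B\le2r^*$. Delete the rules with a reduced cost above $B$, and scale so that $B=1$.

*The linear program.* Positions in a derivation are binary words of length less than $H$. An *occurrence* $o$ specifies a position, the state at that position, and the states at all its prefixes whose length is a multiple of $m$. It is a *checkpoint* if the length of its own position is a multiple of $m$. A splitting rule applied at $o$ produces two occurrences. At length $H-1$ we allow only terminal rules.

An occurrence $o'$ is *below* a checkpoint $o$ if the position of $o$ is a prefix of that of $o'$, and $o'$ contains all the information in $o$. This includes $o'=o$. Such an $o'$ can appear in a derivation only if $o$ does. Since $2^H=p^{O(1)}$, there are $I^{O(D)}$ occurrences.

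Introduce variables $y(o,e)\ge0$ for the rules $e$ applicable at $o$, and write $y(o)=\sum_ey(o,e)$. Require
$$y(\mathrm{root})=1,\qquad y(o)=\sum_{(o',e)\text{ produces }o}y(o',e)\quad(o\ne\mathrm{root}),\tag{5}$$
$$\sum_{o'\text{ below }o}\ \sum_e r_k(e)\,y(o',e)\le y(o)\qquad\text{for all checkpoints } o \text{ and all } k.\tag{6}$$
A derivation attaining $r^*$ gives a feasible 0/1 solution. Take any feasible $y$ and sample a derivation from the root down, choosing $e$ at $o$ with probability $y(o,e)/y(o)$, independently of all other choices. By induction on the depth, $o$ appears with probability $y(o)$.

*Concentration.* Put $\Delta=2^{m+1}$ and $\alpha_j=1/(\Delta(2D-j))$ for $0\le j\le D$. Fix $k$. For the random subtree grown from $o$, let $Y_o$ be the sum of its numbers $r_k(e)$, and let $\Pi_o$ be the product of its numbers $1+\alpha_0r_k(e)$. By (6), $\mathbb E Y_o\le1$ at every checkpoint with $y(o)>0$. We claim that such a checkpoint at depth $(D-j)m$, $1\le j\le D$, satisfies
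$$\mathbb E\,\Pi_o\le1+\alpha_j\,\mathbb EY_o .\tag{7}$$

Condition on the rules in the first $m$ levels of the subtree. There are fewer than $2^m$ of them. They produce at most $2^m$ checkpoints at the next level, and none if $j=1$. The subtrees of these checkpoints are independent.

By induction, the conditional expectation of $\Pi_o$ is at most $\prod_i(1+\alpha_{j-1}\mu_i)$. Here the $\mu_i$ are at most $\Delta$ numbers in $[0,1]$, and their sum $M$ is the conditional expectation of $Y_o$. Since $\alpha_{j-1}M\le\alpha_{j-1}\Delta\le1$, and $\exp(u)\le1+u+u^2$ on $[0,1]$, the product is at most
$$1+\alpha_{j-1}(1+\Delta\alpha_{j-1})M\le1+\alpha_jM.$$
Averaging proves (7).

Thus the sum of $\Pi_{\mathrm{root}}$ over the $n$ values of $k$ has expectation at most $2n$. All expectations $\mathbb E\,\Pi_o$ can be computed bottom-up. They are polynomials of degree less than $2^{H+1}$ in the probabilities and costs, so their encoding length is $I^{O(D)}$. The method of conditional expectations therefore yields a derivation with $\Pi_{\mathrm{root}}\le2n$ for every $k$.

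Finally, $1+\alpha_0r\ge\exp(\alpha_0r/2)$ for $r\in[0,1]$. So $r_k(\mathcal D)\le4\Delta D\ln(2n)$ in units of $B\le2r^*$. ∎

Given an integer $\nu\ge1$, take $m=\lceil(\log_2p)/\nu\rceil$. Then $D=O(\nu)$ and $2^m\le2p^{1/\nu}$. Lemma 1, (3), (4) and Lemma 5 give the following result.

**Theorem 1.** *For the family $\Lambda_{a,b}$ on a tree and every integer $\nu\ge1$, a placement with $R(X)=O(\nu p^{1/\nu}\log n)\,R^*$ can be computed deterministically in time $I^{O(\nu)}$. In particular, the factor $O(\log p\log n)$ is achieved in time $I^{O(\log p)}$.*

Taking $\nu=1$, one can decide in polynomial time whether some placement is optimal for all objectives in $\Lambda_{a,b}$ at once.

The loss disappears if the planner may use a lottery, as in [14], and the objective does not depend on its outcome. Take $m=H$, delete no rules, and minimize $B$ subject to (5) and
$$\gamma_k+\sum_{o,e}r_k(e)\,y(o,e)\le B,\qquad k=1,\dots,n.$$
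This linear program has polynomial size. Apply Lemma 2(i) to an optimal placement, and average the 0/1 solutions that Lemma 3 gives for the outcomes. This shows that $B=R^*$ is feasible.

By (3), the placement sampled from an optimal $y$ satisfies $\mathbb E\,\rho_k(X)\le R^*$ for all $k$. Lemma 1 gives $\mathbb E F_j(X)-\zeta_j\le R^*$ for all $j$, and convexity in $\lambda$ extends this to $\Lambda_{a,b}$.

**Theorem 2.** *For the family $\Lambda_{a,b}$ on a tree, one can compute in polynomial time a sampling procedure for placements such that $\mathbb E f_\lambda(X)-f^*_\lambda\le R^*$ for every $\lambda\in\Lambda_{a,b}$.*

## 5 A Nearly Matching Lower Bound

In this section $\Lambda=\Lambda_{0,1}$, so $F_k=S_k$. We go through an auxiliary problem. A *chain* is a nonempty subset of $\{0,\dots,s\}^2$, $s\ge1$, whose points are pairwise comparable in the componentwise order.

An instance of the *chain problem* consists of chains $C_1,\dots,C_{p-1}$ such that
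$$\mathcal X=\{x:(x_g,x_{g+1})\in C_g\text{ for } g=1,\dots,p-1\}$$
is nonempty, and of nonzero linear forms $\ell_1,\dots,\ell_K$ on $\mathbb R^p$ with coefficients in $\{-1,0,1\}$. We put
$$\mathrm{reg}(x)=\max_\kappa\Big(\ell_\kappa(x)-\min_{y\in\mathcal X}\ell_\kappa(y)\Big),\qquad \mathrm{reg}^*=\min_{x\in\mathcal X}\mathrm{reg}(x).$$

### 5.1 Simulating Cost Scenarios on a Caterpillar

We first express membership in a chain by terms that can be realized as distances. Let $C$ have points $(\alpha_i,\beta_i)$, $i=1,\dots,m$, ordered so that the sums $\sigma_i=\alpha_i+\beta_i$ increase. Put $\tau_i=(\sigma_i+\sigma_{i+1})/2$.

**Lemma 6.** *There is a constant $c$ such that*
$$P_C(x,y)=\sum_{i=1}^m\big(|x-\alpha_i|+|y-\beta_i|\big)-\sum_{i=1}^{m-1}|x+y-\tau_i|-c$$
*vanishes on $C$ and is everywhere at least the $L_1$-distance from $(x,y)$ to $C$.*

*Proof.* The continuous functions $\sum_{i<m}|u-\tau_i|$ and $\sum_i|u-\sigma_i|-\min_i|u-\sigma_i|$ both have slope $(j-1)-(m-j)$ where $\sigma_j$ is the unique nearest sum to $u$. So they differ by a constant. Hence, for a suitable $c$ and for $\sigma_j$ nearest to $x+y$,
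$$P_C(x,y)=|x-\alpha_j|+|y-\beta_j|+\sum_{i\ne j}\big(|x-\alpha_i|+|y-\beta_i|-|x+y-\sigma_i|\big).$$
Each term of the last sum is nonnegative. At $(\alpha_j,\beta_j)$ each term is zero, by comparability. ∎

Put $\pi(x)=\sum_gP_{C_g}(x_g,x_{g+1})$. This function vanishes on $\mathcal X$. Moreover, for every $x\in[0,s]^p$ there is $x'\in\mathcal X$ with
$$\|x-x'\|_\infty\le2s\,\pi(x).\tag{8}$$
If $\pi(x)<1/2$, round each coordinate to the nearest integer. Otherwise any $x'\in\mathcal X$ will do.

**Lemma 7.** *Given an instance of the chain problem, one can construct in time polynomial in $p$, $s$ and $K$ a caterpillar with node weights in $\{0,1\}$ and a number $U>0$ such that, for $p$ facilities,*
$$U\,\mathrm{reg}^*\le R^*\le U(\mathrm{reg}^*+1).$$

*Proof.* The spine of the caterpillar is the interval $[0,(p-1)L+s]$, where $L$ is fixed below. It contains the segments $J_g=[(g-1)L,(g-1)L+s]$, $g=1,\dots,p$. For $x\in[0,s]^p$, the *regular* placement $X(x)$ has its $g$-th facility at $(g-1)L+x_g$.

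Leaves will be attached at two kinds of spine points, called *feet*.

- The foot $(g,\alpha)$, $0\le\alpha\le s$, is the point $(g-1)L+\alpha$. Its distance to $X(x)$ is $|x_g-\alpha|$.
- The foot $[g,\tau]$, $g<p$ and $0\le\tau\le2s$, is the point $(g-1)L+(L+\tau)/2$. Its distance to $X(x)$ is
$$\min\Big\{\frac{L+\tau}2-x_g,\ \frac{L-\tau}2+x_{g+1}\Big\}=\frac{L+x_{g+1}-x_g-|x_g+x_{g+1}-\tau|}2 .$$

Thus two copies of $[g,\tau]$, together with $(g,0)$ and $(g+1,s)$, have total distance
$$L+s-|x_g+x_{g+1}-\tau|.\tag{9}$$

*Blocks.* A block is a multiset of feet. We use three types, and describe their total distance to $X(x)$.

- The *anchor block* has $16p$ copies of $(g,0)$ and of $(g,s)$ for every $g$. Its total distance is the constant $16p^2s$.
- The *penalty block* has, for every $g<p$, the feet $(g,\alpha_i)$ and $(g+1,\beta_i)$ for each point of $C_g$, and the four feet of (9) for each $\tau_i$. Its total distance is $\pi(x)$ plus a constant.
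- The block $\ell_\kappa^+$ has the foot $(g,0)$ for each coefficient $+1$ of $\ell_\kappa$, and $(g,s)$ for each coefficient $-1$. The block $\ell_\kappa^-$ is defined in the same way from $-\ell_\kappa$. Their total distances are $\pm\ell_\kappa(x)$ plus a constant.

Let $B$ be the largest block size, and put $U=2sB$. Form the following sequence of blocks:

1. $N+1$ anchor blocks, where $N$ is the total size of the blocks in items 2 and 3;
2. $2psU$ penalty blocks;
3. for $\kappa=1,\dots,K$ in turn, $U$ copies of $\ell_\kappa^+$ followed by $U$ copies of $\ell_\kappa^-$.

Let $M$ be the number of blocks. Put $L=4psM$ and $h_j=2L-2sj$. For each element of the $j$-th block, attach a leaf of weight one at its foot. The new edge has length $h_j$ for a foot $(g,\alpha)$, and length $h_j-L/2$ for a foot $[g,\tau]$. The spine nodes are the feet, and they have weight zero. The construction has polynomial size.

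Under a regular placement, every leaf of block $j$ is at a distance in $[h_j-s,h_j+s]$. So the sequence lists the blocks by nonincreasing distance. Let $k_j$ be the number of leaves in the first $j$ blocks, and let $D_j(X)$ be their total distance to $X$. Then
$$S_{k_j}(X)\ge D_j(X),\quad\text{with equality for regular }X.\tag{10}$$
Furthermore,
$$D_j(X(x))=\text{const}_j+n_j\pi(x)+u_j\ell_{\kappa(j)}(x),\tag{11}$$
where $n_j\ge0$, $0\le u_j\le U$, and $n_j=2psU$ whenever $u_j>0$. For each $\kappa$ there is a $j$ with $\kappa(j)=\kappa$ and $u_j=U$.

*Step 1. For every placement $X$ there is a regular $X'$ with $D_j(X')\le D_j(X)$ for all $j$.*

Let $\eta$ be the sum of the distances from the facilities of $X$ to the spine. A leaf with foot $\varphi$ and edge length $l$ is at distance at least $l+d(\varphi,X)$ from $X$, unless it is served by a facility on its own edge. In that case the bound must be lowered by twice the distance from that facility to the spine. Hence, for regular $X'$,
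$$D_j(X)-D_j(X')\ge\sum_\varphi\big(d(\varphi,X)-d(\varphi,X')\big)-2\eta,\tag{12}$$
where $\varphi$ runs over the first $j$ blocks. Put $\delta_g=d(J_g,X)$ and $\delta=\max_g\delta_g$.

If $\delta\ge L/4$, take any regular $X'$. Each anchor block contributes at least $8pL-16p^2s\ge4pL$ to the sum in (12). Each other foot contributes at least $-L$. Also $2\eta\le4pL$.

If $\delta<L/4$, the facilities nearest to $J_1,\dots,J_p$ are distinct, so they make up all of $X$. Let $X'$ consist of their projections on the respective segments. Since $L\ge4s$, both ends of $J_g$ are served by the facility nearest to $J_g$, at total distance $s+2\delta_g$. So each anchor block contributes $32p\sum_g\delta_g$. Each other foot contributes at least $-\delta$. Also $2\eta\le2\sum_g\delta_g$.

In both cases the first anchor block pays for $2\eta$. The next $N$ anchor blocks pay for the $N$ other feet, which come after them. So the right-hand side of (12) is nonnegative.

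*Step 2. The lower bound.* Given $x$, choose $x'\in\mathcal X$ as in (8). Then $|\ell_\kappa(x)-\ell_\kappa(x')|\le2ps\,\pi(x)$, and (11) gives $D_j(X(x'))\le D_j(X(x))$ for all $j$. With Step 1, every placement $X$ is therefore dominated in all $D_j$ by some $X(x')$ with $x'\in\mathcal X$.

By (10) it follows that $\zeta_{k_j}=\min_{y\in\mathcal X}D_j(X(y))$. By (11),
$$\max_j\big(S_{k_j}(X(x))-\zeta_{k_j}\big)=U\,\mathrm{reg}(x)\qquad\text{for } x\in\mathcal X.\tag{13}$$
The domination and (10) now give $R(X)\ge U\,\mathrm{reg}(x')\ge U\,\mathrm{reg}^*$.

*Step 3. The upper bound.* Let $x\in\mathcal X$ and $k_{j-1}\le k\le k_j$, where $k_0=0$. The distances in block $j$ differ by at most $2s$. So $S_k(X(x))$ exceeds the linear interpolation of its values at $k_{j-1}$ and $k_j$ by at most $2sB=U$. By concavity, $\zeta_k$ is at least the linear interpolation of $\zeta_{k_{j-1}}$ and $\zeta_{k_j}$. For $k>k_M$ we have $S_k=S_{k_M}$. Hence (13) gives $R(X(x))\le U\,\mathrm{reg}(x)+U$. ∎

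### 5.2 Hardness of the Chain Problem

We use the label cover theorem, which follows from [1,18], in the form given in [5, Theorem 2.2] for two provers.

> Given a 3-SAT formula of size $N$ and $0<\epsilon<1$, one can construct in time $N^{O(\log(2/\epsilon))}$ a bipartite graph, a set of labels, a set of colors, and a map from labels to colors for each end of each edge. A labeling of the vertices *satisfies* an edge if its two ends receive the same color. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\epsilon$-fraction of them.

We may assume that each single edge can be satisfied, since otherwise the formula is unsatisfiable. The tensor construction and the recurrence in the next proof are those of [5]. We use Parseval's identity for the deviation bound, and then encode the result by chains.

**Lemma 8.** *Given a 3-SAT formula of size $N$ and an integer $h\ge2$, one can construct in time $N^{O(h\log h)}$ an instance of the chain problem, with $p,s,K\le N^{O(h\log h)}$, such that $\mathrm{reg}^*\le1$ if the formula is satisfiable and $\mathrm{reg}^*\ge h^2/16-1$ otherwise.*

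*Proof.* Take $\epsilon=h^{-4}$. Let $W$ be the vertex set, and let the labels be $0,\dots,\sigma-1$. Identify the colors with vectors of $\mathbb F_2^r$, with $r$ as small as possible.

A *test* consists of an edge $uv$ and an affine function $f:\mathbb F_2^r\to\{0,1\}$. Under a labeling, the test *marks* $u$ if $f$ is $1$ at the color of $u$, and marks $v$ if $f$ is $0$ at the color of $v$. It marks no other vertex. If the edge is satisfied, exactly one vertex is marked.

A *strategy* assigns a labeling $\psi_\omega$ to every word $\omega$ over $W$ of length less than $h$. A *scenario* $\kappa$ is a sequence of $h$ tests. The empty word is *active*. A word $\omega u$ of length $i$ is active if $\omega$ is active and the $i$-th test marks $u$ under $\psi_\omega$. Let $A_i$ be the number of active words of length $i$, and call $A_h$ the *load*.

For each scenario some strategy has load one: at each level, use labelings that satisfy the edge of that level's test. So the minimum load of every scenario is $0$ or $1$. If the formula is satisfiable, using a satisfying labeling everywhere gives load one in all scenarios.

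Now let the formula be unsatisfiable, and fix a strategy. We choose the tests one at a time. If $A_i\ge h^2$, take $f\equiv0$, so that $A_{i+1}=A_i$.

If $A_i<h^2$, consider the $A_i$ labelings of the active words of length $i$. On some edge $uv$, the colors that they give to $u$ are disjoint from those that they give to $v$. Otherwise, let each vertex independently use one of these labelings at random. Every edge would then be satisfied with probability at least $A_i^{-2}>\epsilon$, a contradiction.

Let $\mu(c)$ be the multiplicity of the color $c$ at $u$ minus its multiplicity at $v$. Then $\sum_c\mu(c)=0$ and $\sum_c\mu(c)^2\ge2A_i$. By Parseval's identity, some $\xi\in\mathbb F_2^r$ satisfies $|\sum_c(-1)^{\xi\cdot c}\mu(c)|\ge\sqrt{2A_i}$. Taking $f(c)=\xi\cdot c$ or its complement, we obtain
$$A_{i+1}=A_i+\sum_cf(c)\mu(c)\ge A_i+\sqrt{A_i/2}\ge\big(\sqrt{A_i}+1/4\big)^2 .$$
Hence some scenario has load at least $h^2/16$.

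It remains to encode the strategies. For a word $\omega=u_1\cdots u_h$, let the *code* $y_\omega$ be the number with base-$\sigma$ digits
$$\psi_\emptyset(u_1),\ \psi_{u_1}(u_2),\ \dots,\ \psi_{u_1\cdots u_{h-1}}(u_h),$$
the most significant first. Order the words of length $h$ lexicographically. The words with a given prefix are consecutive. So a family of codes comes from a strategy if and only if any two consecutive words with a longest common prefix of length $i$ have codes with the same first $i$ digits. The indicator that $\omega$ is active in scenario $\kappa$ is a function $\chi_{\omega\kappa}(y_\omega)\in\{0,1\}$ of its code.

For each $\omega$ in order, create a variable with value $2y_\omega$, followed by one variable with value $2y_\omega+\chi_{\omega\kappa}(y_\omega)$ for each $\kappa$. Between consecutive words insert a variable whose value is the number formed by the $i$ leading digits that their codes must share.

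Any two consecutive variables are nondecreasing functions of one code. So the pairs of values that they can take form a chain, with $s=2\sigma^h$. The variables created for $\omega$ are injective functions of $y_\omega$. Hence $\mathcal X$ corresponds exactly to the strategies.

The load in scenario $\kappa$ is $\sum_\omega\big((2y_\omega+\chi_{\omega\kappa})-2y_\omega\big)$. This is a linear form $\ell_\kappa$ in the variables, with coefficients in $\{-1,0,1\}$. The bounds on $\mathrm{reg}^*$ and on the size follow. ∎

Lemmas 7 and 8 produce a caterpillar with $\log n=O(h\log h\log N)$. It has $R^*\le2U$ if the formula is satisfiable, and $R^*\ge U(h^2/16-1)$ otherwise. By Lemma 4, the regret of a returned placement can be evaluated. Hence any algorithm with a factor below $(h^2/16-1)/2$ decides satisfiability.

If $h$ is a large constant, the reduction is polynomial. If $h=\lceil(\log N)^{3/\varepsilon}\rceil$ with $0<\varepsilon<1$, it is quasi-polynomial, and $(\log n)^{2-\varepsilon}=o(h^2)$. This proves the following theorem.

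**Theorem 3.** *Consider the minimax regret $p$-facility problem for the $k$-centrum family on caterpillars with node weights in $\{0,1\}$.*

*(i) Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm achieves a constant factor.*

*(ii) Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves the factor $(\log n)^{2-\varepsilon}$, for any fixed $\varepsilon>0$.*

## 6 Individual Intervals for the λ-Weights

For one facility, the problem is polynomial both for $\Lambda_\le$ and for a box $\prod_i[a_i,b_i]$ [17]. We show that for several facilities, deciding whether $R^*\le\theta$ is $\Sigma_2^p$-complete. For an earlier result of this type on interval minimax regret, see [7].

**Membership.** Fix the edge of each facility, the nearest facility of each node, and the order of the weighted distances. This defines a polytope of placements on which $f_\lambda(X)$ is linear in $\lambda$ and affine in $X$. So the maximum in $R(X)=\max_{\lambda,Y}(f_\lambda(X)-f_\lambda(Y))$ is attained at a vertex $\lambda$ of $\Lambda$ and a vertex $Y$ of one of these polytopes.

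On each polytope, $R$ is thus a maximum of affine functions with coefficients of polynomial length, and it has a minimizer of polynomial length. Hence both quantifiers in
$$\exists X\ \forall(\lambda,Y):\ f_\lambda(X)-f_\lambda(Y)\le\theta$$
may range over objects of polynomial length.

**The formula.** It is $\Sigma_2^p$-complete to decide $\exists\alpha\,\forall\beta\ \Psi(\alpha,\beta)$, where $\Psi$ is a disjunction of $m$ terms, each a conjunction of three literals on distinct variables [19]. Let $N(\alpha,\beta)$ be the number of true terms.

Add a variable $\alpha_0$. For each term, take the 15 clauses on its three variables and $\alpha_0$ other than the negation of "$\alpha_0$ and the term". Of the 16 clauses on four variables, exactly one is false. So the number of satisfied clauses is
$$G=14m+\alpha_0N(\alpha,\beta).$$
Let $q$ be the number of variables, and let $q_0$ be the number of $\alpha$-variables, both including $\alpha_0$.

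**The instance.** We place demand points of unit weight on the real line, for now allowing them to coincide. Put $p=2q$ and $J_g=[gL,gL+1]$ for $g=1,\dots,p$. A placement is *regular* if its $g$-th facility is at $gL+x_g$ with $x_g\in[0,1]$. It is *binary* if moreover $x_{2i-1}=x_{2i}\in\{0,1\}$ for all $i$. This common value represents variable $i$.

The point $gL-2e$ is said to have the literal $x_g$ in *layer* $e$, and the point $gL+1+2e$ to have the literal $1-x_g$ in layer $e$. With $E$ layers we take $L=4(2E+1+p)$. The distance from such a point to a regular placement is then $2e$ plus the value of its literal.

The following list gives the demand points by increasing distance, together with the $\lambda$-weights of the ranks that they occupy. Layers are numbered consecutively from 1. In items 2 and 3, the literals of variable $i$ refer to $x_{2i-1}$.

1. *Anchors.* There are $C$ points at each end of each $J_g$, with weight $1$. They contribute a constant.
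2. *Clauses.* The $\mu$-th clause has two layers. The first has the complements of its literals, with weights $\mu,\mu,\mu,\mu$. The second has its literals, with weights $\mu,\mu,\mu,\mu+1$. They contribute a constant plus the largest value of a literal of the clause.
3. *Uncertain weights.* The $i$-th $\alpha$-variable $x$ has four layers of one point each. With $\mu=15m+1+2m(i-1)$, their literals are $1-x,\ x,\ x,\ 1-x$. Their weights are $\mu$, the interval $[\mu,\mu+m]$, $\mu+m$, and the interval $[\mu+m,\mu+2m]$. They contribute $cx+c'(1-x)$ plus a term that depends only on $\lambda$, where $c$ and $c'$ range independently over $[0,m]$.
4. *Integrality.* For every variable $i$, the last layer has the literals $x_{2i-1}$ and $1-x_{2i}$, and there are two points at $(2i-1)L+(L+1)/2$. All these points have weight $\Gamma$, the sum of the upper bounds of the weights in items 2 and 3. As in (9), they contribute a constant plus $\Gamma\pi(x)$, where now
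$$\pi(x)=\sum_i\min\{x_{2i-1}+x_{2i},\ 2-x_{2i-1}-x_{2i}\}.$$

Let $\Gamma'$ be the sum of the upper bounds of the weights in items 2–4, and put $C=4\Gamma'$. The intervals satisfy $b_i\le a_{i+1}$ for all $i$. So the box coincides with $\Lambda_\le$.

**Lemma 9.** *For every placement $X$ there is a binary placement $X''$ with $f_\lambda(X'')\le f_\lambda(X)$ for all $\lambda\in\Lambda_\le$.*

*Proof.* Define $\delta_g$, $\delta$ and a regular placement $X'$ as in Step 1 of Lemma 7. Assign the $\lambda$-weights to the demand points according to their ranks under $X'$. Since $\lambda$ is nondecreasing, the cost of $X$ under this assignment is at most $f_\lambda(X)$. Therefore $f_\lambda(X)-f_\lambda(X')$ is at least $C(L/2-p)-\Gamma'L$ if $\delta\ge L/4$, and at least $2C\sum_g\delta_g-\Gamma'\delta$ otherwise. Both numbers are nonnegative.

Let $x$ describe $X'$. Round each pair $(x_{2i-1},x_{2i})$ to the nearer of $(0,0)$ and $(1,1)$. No coordinate moves by more than $\pi(x)$. So the contribution of items 2 and 3 grows by at most $\Gamma\pi(x)$, while that of item 4 falls by $\Gamma\pi(x)$. ∎

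By Lemma 9, both the planner's placement and the placement with which it is compared may be assumed binary. For a binary $x$, maximizing over the numbers $c,c'$ gives
$$R(x)=\max_{y\text{ binary}}\big(G(x)-G(y)+m\cdot\#\{\alpha\text{-variables on which }x\text{ and }y\text{ differ}\}\big).$$
Since $G$ varies by at most $m$, some maximizing $y$ complements all $\alpha$-variables of $x$.

If $\alpha_0=1$ in $x$, then $R(x)\ge mq_0$. If $\alpha_0=0$ in $x$, then $R(x)=mq_0-\min_\beta N(\bar\alpha,\beta)$, where $\bar\alpha$ is the complement of the $\alpha$-part of $x$. Hence $R^*\le mq_0-1$ if the quantified formula is true, and $R^*\ge mq_0$ otherwise.

Finally, separate coinciding points by moving each by a multiple of $1/(8n^2\Gamma)$ that is at most $1/(8n\Gamma)$. Every $f_\lambda(X)$ changes by at most $1/8$, so $R^*$ changes by at most $1/4$. Facilities outside the convex hull of the demand points are never useful. We thus have an instance on a path, for which the threshold $\theta=mq_0-1/2$ decides the formula. After scaling, all data are polynomially bounded integers.

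**Theorem 4.** *For the family $\Lambda_\le$, and for a box of $\lambda$-weights, deciding whether $R^*\le\theta$ on a tree is $\Sigma_2^p$-complete. It remains so on a path with unit node weights and polynomially bounded integer data.*
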